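\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\mainmatter

\title{Exact Welfare Bounds for Net Neutrality\\ in a Power-Law Two-sided Market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Welfare Bounds for Net Neutrality}
\institute{}
\maketitle

\begin{abstract}
Deng, Feng and Papadimitriou modeled the Internet as a two-sided market with one service provider (ISP), fixed capacity, and consumers and content providers (CPs) of power-law distributed types. They compared net neutrality, revenue maximization and the social optimum qualitatively, for consumer utilities that are fractional powers. We make the comparison exact, for all nonnegative increasing concave utilities and any number of priced channels. For every consumer exponent $\gamma>2$ we find the largest factor by which the welfare of revenue maximization can be exceeded by (a) any policy, (b) a policy that keeps the ISP solvent, or (c) a policy without subsidies, such as net neutrality. As $\gamma\to2$, the first factor grows like $(\gamma-2)^{-1}$ and the second like $(\gamma-2)^{-1/2}$. The third stays below $2$: in this model {\em net neutrality never doubles welfare}. Bound (c) holds for all smooth increasing convex delay functions, and (a) and (b) for those that vanish at zero traffic. All three are attained with the original delay function. For that delay function and fractional powers we also find all CP costs at which neutrality beats revenue maximization. When CPs are free to leave, the ranking can change three times.
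\end{abstract}

\section{Introduction}
An Internet service provider (ISP) has two kinds of customers. Consumers want to reach content, content providers (CPs) want to reach consumers, and both are hurt by the congestion they create. The ISP is thus the platform of a {\em two-sided market} \cite{Arm,RT}, and {\em net neutrality} is the rule that one side should be served free of charge and at a common speed. Economic models tend to find that this rule helps for some parameters and hurts for others. A regulator who does not know the parameters will then ask how much can be at stake.

Deng, Feng and Papadimitriou \cite{DFP} proposed a model in which the types on both sides follow power laws. They computed the prices that maximize revenue and welfare on a single channel (their Theorems 2 and 3). For consumer utility $\phi(r)=r^\theta$ they showed that the ISP admits too few CPs when CP costs are high (Theorem 4), and they found a single cost level at which revenue maximization overtakes neutrality (Theorem 5). These theorems do not bound the differences in welfare, although the authors noticed that the differences were small in their simulations. We determine exactly how far revenue maximization can fall behind.

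\paragraph{The model.} We keep the types, utilities and costs of \cite{DFP}. In particular there is one ISP, capacity is fixed, and the cost of a CP is proportional to its size. We enlarge the model in two directions proposed there.
\begin{itemize}
\item Capacity may be divided into any number of channels, each with its own fee. Fees may be negative.
\item The delay of a channel, the reciprocal of its speed, may be any smooth increasing convex function $d$ of its utilization. In \cite{DFP}, $d(r)=r$.
\end{itemize}

\paragraph{Our results.} The main result is Theorem~\ref{thm:main}, summarized in Table~\ref{tab:main}. It compares revenue maximization with three nested classes of policies, in the worst case over all concave utilities, CP costs and advertising rates. The answers depend only on the consumer exponent $\gamma$. At $\gamma=2.5$, for example, a regulator can raise welfare by at most $80\%$ with outside money, by at most $62\%$ without it, and by at most $22\%$ through net neutrality. There is no bound in the other direction: revenue maximization can be arbitrarily better than neutrality.

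\begin{table}[t]
\centering
\renewcommand\arraystretch{1.9}
\caption{Summary of results: the largest ratio of welfare to the welfare of revenue maximization. The first two rows assume $d(0)=0$. The numbers $\omega_1,\omega_2<2$ are the one-variable maxima in (\ref{eq:omega}).}
\label{tab:main}
\begin{tabular}{l|c|c|c}
\hline
Policies & $2<\gamma\le 8/3$ & $8/3\le\gamma\le3$ & $\gamma\ge3$\\ \hline
All & \multicolumn{2}{c|}{$\frac{(\gamma-1)^2}{\gamma(\gamma-2)}$} & $\omega_1$\\ \hline
ISP solvent & $\frac12\Big(1+\sqrt{\frac{\gamma}{\gamma-2}}\Big)$ & $\frac4\gamma$ & $\omega_1$\\ \hline
No subsidies; net neutrality & \multicolumn{3}{c}{$\max\Big\{\frac{2(\gamma-1)}{\gamma-1+\sqrt{\gamma(\gamma-2)}},\ \omega_2\Big\}<2$}\\ \hline
\end{tabular}
\end{table}

The worst case changes its nature at $\gamma=3$. Below this value the ISP admits too few CPs, as in \cite{DFP}. Above it the ISP admits too {\em many}, which cannot happen with fractional powers.

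We also show that dividing capacity never improves on an optimally priced single channel, for revenue or for welfare. This answers the question of \cite{DFP} on Paris metro pricing with positive CP costs.

Finally we return to $d(r)=r$ and $\phi(r)=r^\theta$. The single transition in \cite{DFP} is obtained by keeping all CPs in the market under neutrality, even when they lose money. We let them leave. Theorem~\ref{thm:trans} shows that the ranking then changes zero, one or three times as CP costs grow, and says exactly when each case occurs.

\subsection*{Related Work}
The closest work is \cite{DFP}; we know of no earlier worst-case welfare bound for its model. Economides and T{\aa}g \cite{ET} compare neutrality with monopoly pricing for uniform types, and find that the ranking depends on the parameters. Economides and Hermalin \cite{EH} rank policies by the total content carried, an idea related to our reduction to total traffic. Paris metro pricing is due to Odlyzko \cite{Odl}. Chau, Wang and Chiu \cite{CWC} give conditions under which it helps when users differ in their sensitivity to congestion. CPs do not differ in this way here, which accounts for our opposite conclusion.

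The economic forces in our proofs are classical. Spence \cite{Sp} observed that a monopolist chooses quality for the marginal rather than the average consumer, and may supply too much or too little of it. Weyl \cite{We} carried this over to platforms. Free entry dissipates the value of a congested resource \cite{Kn}, while a monopolist prices it efficiently if its users are alike \cite{AO}. Solvency is the constraint of Ramsey--Boiteux pricing \cite{Bo}.

Reducing a worst-case ratio to a few simple instances follows the practice in selfish routing \cite{Ro}. Welfare guarantees for profit-maximizing quality menus are proved by Bergemann, Heumann and Morris \cite{BHM} and, for two-sided platforms with monotone hazard rates, by Liu, Ma and Xiao \cite{LMX}. In those models utility is linear in quality and each buyer selects her own quality, so their bounds do not apply to a shared network.

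\section{The Model}
\begin{itemize}
\item {\em Types.} The consumer type $X$ has density $x^{-\gamma}$ on $[x_0,\infty)$ and the CP type $Y$ has density $y^{-\beta}$ on $[y_0,\infty)$. Here $\gamma,\beta>2$, and $x_0,y_0$ make the total masses one. The means are $\bar X$ and $\bar Y$.

\item {\em Participation.} Put $Z=X/x_0$. The consumers with $Z\ge\xi$ take part, for some threshold $\xi\ge1$. Their mass is $\pi=\Pr[Z\ge\xi]$ and their share of the total type is $u=\E[Z\mathbf 1_{Z\ge\xi}]/\E Z$. There are finitely many channels, possibly none, with capacities $B_i>0$ and $\sum_iB_i\le1$. Each participating CP uses one channel. Those on channel $i$ have total type $v_i\bar Y>0$, and $v=\sum_iv_i\le1$.

\item {\em Speed and traffic.} The delay function $d$ is defined on $[0,\bar r)$, where $1<\bar r\le\infty$. It is nonnegative, strictly increasing, convex and continuously differentiable, with $d(1)=1$. Examples are $d(r)=r$ and the queueing delay $(\bar r-1)/(\bar r-r)$. If channel $i$ carries traffic $\bar X\bar Yt_i$, its speed is $1/d(t_i/B_i)$. A consumer $x$ downloads from a CP $y$ at rate $xy$ times this speed, so
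\begin{equation}\label{eq:traffic}
t_i\,d(t_i/B_i)=uv_i .
\end{equation}
We call $t=\sum_it_i$ the {\em traffic}. Consumer $x$ makes $N_x=x\bar Yt/u$ downloads, and a CP $y$ on channel $i$ serves $N_y=y\bar Xt_i/v_i$.

\item {\em Utilities.} A participating consumer gets $\phi(N_x)-c$, where $c$ is the membership fee. The function $\phi:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing, concave and not identically zero. A CP on channel $i$ gets $\lambda N_y-ay-b_iy$. Here $\lambda\ge0$ is the advertising rate, $a>0$ the cost and $b_i$ the fee.

\item {\em Outcomes.} An outcome is a choice of participants, channels and fees that gives every participant nonnegative utility. Its revenue is $\pi c+\bar Y\sum_ib_iv_i$, and its welfare is revenue plus total utility. It is {\em solvent} if its revenue is nonnegative, and {\em subsidy-free} if all fees are nonnegative. We do not ask that outsiders prefer to stay out, so our upper bounds also cover rationing. The outcomes that attain the bounds are price equilibria.

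\item {\em Net neutrality.} There is one channel of capacity one with fee zero. CPs enter for as long as entry is profitable. The ISP chooses $\xi$ and $c$ to maximize revenue.
\end{itemize}

We use the following notation throughout:
\begin{gather*}
f(t)=\phi(x_0\bar Yt),\qquad F(t)=\E f(Zt),\qquad C(t)=t\,d(t),\\
\ell=\lambda\bar X\bar Y,\qquad A=a\bar Y,\qquad \Pi(t)=\ell t-AC(t),\\
R(t)=f(t)+\Pi(t),\qquad S(t)=F(t)+\Pi(t).
\end{gather*}
Since $C'(t)=d(t)+td'(t)$ is strictly increasing, $\Pi$, $R$ and $S$ are strictly concave. They are continuous on $[0,1]$. The power law enters our main theorem only through the inequality
\begin{equation}\label{eq:tail}
\pi\xi\le u,
\end{equation}
in which both sides equal $\xi^{2-\gamma}$, and through the quantities
\begin{equation}\label{eq:nH}
n=\E Z-1=\frac1{\gamma-2},\qquad H(z)=\E\min\{Zz,1\}=z+n(z-z^{\gamma-1}),
\end{equation}
where $0\le z\le1$.

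\section{Revenue Maximization}
For $0<t\le1$, the {\em plain outcome} $O(t)$ has all consumers, one channel of capacity one, and the largest CPs up to the share $v=C(t)$. Its fees are
$$c=f(t),\qquad b=\lambda\bar X/d(t)-a .$$
The outcome $O(0)$ has all consumers, no CPs and $c=f(0)$. We first show that plain outcomes are best for both objectives. The proofs for this section are in Appendix~\ref{app:a}.

\begin{lemma}\label{lem:plain}
An outcome with traffic $t$ has $t\le1$. It collects at most $\Pi(t)$ from the CPs, its revenue is at most $R(t)$, and its welfare is at most $S(t)$. The outcome $O(t)$ attains all three bounds. This also holds for $a=0$.
\end{lemma}

Let $t^*$ be the maximizer of $R$ on $[0,1]$, and let $t_N=\max\{t\in[0,1]:\Pi(t)\ge0\}$. For $d(r)=r$ we have $t_N=\min\{1,\ell/A\}$.

\begin{theorem}\label{thm:rev}
The outcome $O(t^*)$ maximizes revenue, and every revenue-maximizing outcome has welfare $S^*=S(t^*)$. If $t^*>0$, every such outcome serves all consumers and runs all channels at the same speed. Under net neutrality the welfare is $S(t_N)$.
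\end{theorem}

The first open problem of \cite{DFP} asks how much capacity to set aside for paying CPs, and at what price, when $a>0$. The answer is all of it, at the price of $O(t^*)$. For $a=0$, simulations in \cite[Appendix C]{DFP} report an advantage for two channels. By Lemma~\ref{lem:plain} this cannot be an advantage over an optimally priced single channel.

The fee of $O(t^*)$ is negative exactly when $t^*>t_N$. We allow this, as do the formulas of \cite[Theorem 2]{DFP}. Remark~\ref{rem:nosub} treats an ISP that cannot pay CPs.

\section{Socially Optimum Pricing}
Let $\widehat t$ be the maximizer of $S$ on $[0,1]$, and let $t_R=\max\{t\in[0,1]:R(t)\ge0\}$.

\begin{theorem}\label{thm:soc}
Welfare is maximized by $O(\widehat t\,)$ among all outcomes, by $O(\min\{\widehat t,t_R\})$ among solvent outcomes, and by $O(\min\{\widehat t,t_N\})$ among subsidy-free outcomes.
\end{theorem}
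\begin{proof}
By Lemma~\ref{lem:plain}, a solvent outcome has $R(t)\ge0$ and a subsidy-free outcome has $\Pi(t)\ge0$. By concavity these conditions mean $t\le t_R$ and $t\le t_N$. Conversely, they make $O(t)$ solvent and subsidy-free, respectively. It remains to maximize the concave function $S$ over an interval. \qed
\end{proof}

\subsection{Comparison of $t^*$ with Other Traffic Levels}
For a general $\phi$, the optimum $\widehat t$ may lie on either side of $t^*$. We bound the gain from a move in each direction. Suppose that $s=t^*>0$, and put
$$K=As^2d'(s)>0,\qquad P=\Pi(s),\qquad U=F(s)-f(s)\ge0 .$$
Thus $U$ is the consumer surplus, and $S^*=R(s)+U$.

We have $s\Pi'(s)=P-K$. The left derivative of $R$ at $s$ is nonnegative, and the right derivative is nonpositive if $s<1$. Hence $f$ has a supergradient $G/s\ge0$ at $s$ such that
\begin{equation}\label{eq:foc}
Q:=G+P\ge K,\qquad\text{with equality if }s<1 .
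\end{equation}
The tangents to $f$ and to $d$ at $s$ give
\begin{align}
f(zs)&\le f(s)+G(z-1) &&(z\ge0),\label{eq:tanf}\\
\Pi(zs)&\le z\big(P-K(z-1)\big) &&(0\le zs\le1).\label{eq:tand}
\end{align}
Taking $z=0$ in (\ref{eq:tanf}) shows $f(s)\ge G$. Taking $z=Z$ and averaging bounds $U$. Therefore
\begin{equation}\label{eq:basic}
S^*\ge R(s)\ge Q\ge K,\qquad U\le nG .
\end{equation}

\begin{lemma}\label{lem:move}
Let $t=zs\in[0,1]$.
\begin{enumerate}
\item[(i)] If $z=1+\delta>1$, then $R(t)\le R(s)-K\delta^2$ and $S(t)\le S^*+U\delta-K\delta^2$.
\item[(ii)] If $z\le1$, then $S(t)\le S^*+G\,(H(z)-z)-Q(1-z)^2$.
\item[(iii)] If $d(0)=0$, then $G\le2Q$.
\item[(iv)] If $t>0$ and $\Pi(t)\ge0$, then $G\le(2-z)Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Here $s<1$, so $P-K=-G$, and (\ref{eq:tand}) becomes $\Pi(t)\le P-G\delta-K\delta^2$. Adding (\ref{eq:tanf}) gives the bound on $R$. Let $f'$ denote the right derivative. For $r\ge s$, concavity gives
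$$rf'(r)=sf'(r)+(r-s)f'(r)\le G+f(r)-f(s).$$
Hence $f(zr)\le f(r)+\delta\,(G+f(r)-f(s))$. Put $r=Zs$ and average to get $F(t)\le F(s)+\delta(G+U)$. Adding the bound on $\Pi(t)$ gives the bound on $S$.

(ii) We claim that $f(Zs)-f(Zzs)\ge G\,(1-\min\{Zz,1\})$. If $Zz\ge1$, this follows from monotonicity. Otherwise it follows from $f(Zs)\ge f(s)$ and (\ref{eq:tanf}). Averaging and using (\ref{eq:tand}),
\begin{align*}
S(t)-S^*&\le-G(1-H(z))-(1-z)P+Kz(1-z)\\
&=G(H(z)-z)-(1-z)Q+Kz(1-z).
\end{align*}
Now use $K\le Q$.

(iii) Convexity and $d(0)=0$ give $d(s)\le sd'(s)$. So $P\ge-AC(s)\ge-K$, and $G=Q-P\le Q+K\le2Q$.

(iv) By (\ref{eq:tand}), $P\ge K(z-1)$, so $G\le Q+K(1-z)$. If $z\le1$, use $K\le Q$. If $z>1$, then $K=Q$. \qed
\end{proof}

\subsection{Welfare Comparison}
With $H$ as in (\ref{eq:nH}), define
\begin{equation}\label{eq:omega}
\omega_1=\max_{0\le z\le1}\big(2H(z)-z^2\big),\qquad \omega_2=\max_{0\le z\le1}(2-z)H(z).
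\end{equation}
Both lie in $[1,2)$, because $H\le1$, $H(0)=0$ and $H(1)=1$.

\begin{theorem}\label{thm:main}
Let $\gamma>2$. The following hold for all $\beta,a,\lambda,\phi$ and $d$ as in Section~2.
\begin{enumerate}
\item[(a)] If $d(0)=0$, every outcome has welfare at most $\rho_1S^*$, where
$$\rho_1=\begin{cases}\frac{(\gamma-1)^2}{\gamma(\gamma-2)}&\text{if }\gamma\le3,\\ \omega_1&\text{if }\gamma\ge3.\end{cases}$$
\item[(b)] If $d(0)=0$, every solvent outcome has welfare at most $\rho_2S^*$, where
$$\rho_2=\begin{cases}\frac12\Big(1+\sqrt{\frac\gamma{\gamma-2}}\Big)&\text{if }\gamma\le8/3,\\ 4/\gamma&\text{if }8/3\le\gamma\le3,\\ \omega_1&\text{if }\gamma\ge3.\end{cases}$$
\item[(c)] Every subsidy-free outcome, and in particular net neutrality, has welfare at most $\rho_3S^*$, where
$$\rho_3=\max\Big\{\frac{2(\gamma-1)}{\gamma-1+\sqrt{\gamma(\gamma-2)}},\ \omega_2\Big\}<2 .$$
\end{enumerate}
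For all $\gamma,\beta>2$, each bound is attained in an instance with $d(r)=r$ and $S^*>0$. Bound (c) is attained by net neutrality.
\end{theorem}

\begin{proof}
Define
\begin{gather*}
E_1=1+\max_{\delta\ge0}\frac{2n\delta-\delta^2}{2n+1},\qquad
E_2=1+\max_{\delta\ge0}\frac{2n\delta-\delta^2}{2n+\max\{1,\delta^2\}},\\
E_3=1+\max_{0\le\delta\le1}\frac{n(1-\delta)\delta-\delta^2}{n(1-\delta)+1}.
\end{gather*}
We show that the three exact ratios are
\begin{equation}\label{eq:ratios}
\max\{E_1,\omega_1\},\qquad\max\{E_2,\omega_1\},\qquad\max\{E_3,\omega_2\},
\end{equation}
and then evaluate them. By Lemma~\ref{lem:plain} it suffices to bound $S(t)$. We may assume $R(t)\ge0$ in (b) and $\Pi(t)\ge0$ in (c).

\smallskip\noindent{\em Zero traffic.} Since $S(0)=R(0)\le R(t^*)\le S^*$, we may assume $t>0$. Suppose $t^*=0$. Then $\Pi(r)\le R(r)-R(0)<0$ for all $r\in(0,1]$, which settles (c). If $d(0)=0$, then $f(r)-f(0)\le AC(r)=o(r)$ as $r\to0$. So $f$ is constant and $S=R$, which settles (a) and (b). From now on $s=t^*>0$ and $t=zs$.

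\smallskip\noindent{\em Less traffic.} Let $z\le1$, so that $H(z)\ge z$. In cases (a) and (b), Lemma~\ref{lem:move}(ii) and (iii) give
$$S(t)-S^*\le Q\big(2H(z)-z^2-1\big)\le(\omega_1-1)S^* .$$
In case (c), parts (ii) and (iv) give
$$S(t)-S^*\le Q\big((2-z)H(z)-1\big)\le(\omega_2-1)S^* .$$

\smallskip\noindent{\em More traffic.} Let $z=1+\delta>1$, so that $Q=K$. By Lemma~\ref{lem:move}(i),
$$\frac{S(t)}{S^*}\le1+\frac{U\delta-K\delta^2}{U+R(s)} .$$
We may assume that the numerator is positive. The fraction then increases with $U$ and decreases with $R(s)$. We bound these two quantities by (\ref{eq:basic}) and Lemma~\ref{lem:move}.
\begin{itemize}
\item In case (a), $U\le2nK$ and $R(s)\ge K$. The ratio is at most $E_1$.
\item In case (b), also $R(s)\ge R(t)+K\delta^2\ge K\delta^2$. The ratio is at most $E_2$.
\item In case (c), $0\le G\le(1-\delta)K$. So $\delta\le1$, $U\le n(1-\delta)K$ and $R(s)\ge K$. The ratio is at most $E_3$.
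\end{itemize}

\smallskip\noindent{\em Tightness.} Take $d(r)=r$ and a small $s>0$. Given a concave function $h$ and a number $L\ge0$, choose $\phi,\lambda,a$ so that $f(t)=h(t/s)$, $\ell=L/s$ and $A=1/s^2$. Then
$$R(zs)=h(z)+Lz-z^2,\qquad S(zs)=\E h(Zz)+Lz-z^2,\qquad t_N=Ls .$$
In each row below, $\delta$ or $w$ is a maximizer in the definition of the constant in that row.
\begin{center}
\renewcommand\arraystretch{1.3}
\begin{tabular}{c|c|c|c|c|c}
 & $h(z)$ & $L$ & $t/s$ & $S(s)$ & $S(t)-S(s)$\\ \hline
$E_1$ & $2z$ & $0$ & $1+\delta$ & $2n+1$ & $2n\delta-\delta^2$\\
$E_2$ & $2z+\max\{0,\delta^2-1\}$ & $0$ & $1+\delta$ & $2n+\max\{1,\delta^2\}$ & $2n\delta-\delta^2$\\
$E_3$ & $(1-\delta)z$ & $1+\delta$ & $1+\delta$ & $n(1-\delta)+1$ & $n(1-\delta)\delta-\delta^2$\\
$\omega_1$ & $2\min\{z,1\}$ & $0$ & $w$ & $1$ & $2H(w)-w^2-1$\\
$\omega_2$ & $(2-w)\min\{z,1\}$ & $w$ & $w$ & $1$ & $(2-w)H(w)-1$
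\end{tabular}
\end{center}
In every row $R(zs)$ increases up to $z=1$ and decreases afterwards, so $t^*=s$. In the rows $E_2$ and $\omega_1$ we have $R(t)\ge0$, so $O(t)$ is solvent. In the rows $E_3$ and $\omega_2$ we have $t=t_N$. This proves (\ref{eq:ratios}).

\smallskip\noindent{\em Evaluation.} Note that $2n+1=\gamma/(\gamma-2)$. The maximum in $E_1$ is at $\delta=n$, so
$$E_1=1+\frac{n^2}{2n+1}=\frac{(\gamma-1)^2}{\gamma(\gamma-2)} .$$
With $\alpha=\gamma-1$ we have $E_3=\max_{0\le\delta\le1}(1-\delta^2)/(1-\delta/\alpha)$. The derivative has the sign of $\delta^2-2\alpha\delta+1$. So the maximum is at $\delta=\alpha-\sqrt{\alpha^2-1}$, and it equals $2\alpha\delta=2\alpha/(\alpha+\sqrt{\alpha^2-1})<2$. This completes (c).

Next, with $w=1-z$,
\begin{equation}\label{eq:w}
2H(z)-z^2-1=2n(z-z^{\gamma-1})-w^2 .
\end{equation}
Let $\gamma\ge3$. Then $z^{\gamma-1}\le z^2$, so (\ref{eq:w}) is at least $2nw-(2n+1)w^2$. At $w=n/(2n+1)$ this equals $E_1-1$. Hence $\omega_1\ge E_1\ge E_2$, as (a) and (b) claim.

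Let $\gamma\le3$, so that $n\ge1$. The expression defining $E_2$ increases for $\delta\le1$. For $\delta\ge1$ it equals $2n(1+\delta)/(2n+\delta^2)$, whose derivative has the sign of $2n+1-(1+\delta)^2$. Its value at $\delta=1$ is $4/\gamma$, and this is the maximum if $\gamma\ge8/3$. If $\gamma\le8/3$, the maximum is at $1+\delta=\sqrt{2n+1}$ and equals $(1+\sqrt{2n+1})/2$. In both cases $E_1\ge E_2\ge4/\gamma$.

It remains to show that $\omega_1\le4/\gamma$. Put $\epsilon=\gamma-2\le1$. Then
$$n(z-z^{\gamma-1})=z\int_z^1r^{\epsilon-1}dr\le wz^\epsilon\le w(1-\epsilon w).$$
So (\ref{eq:w}) is at most $2w-(1+2\epsilon)w^2\le1/(1+2\epsilon)$. Finally, $1+1/(1+2\epsilon)\le4/(2+\epsilon)$ is equivalent to $\epsilon^2\le\epsilon$. \qed
\end{proof}

At $\gamma=3$ the three ratios are $4/3$, $4/3$ and $32/27$. At $\gamma=2.1$ they are about $5.76$, $2.79$ and $1.41$. Since $\rho_3\to2$ as $\gamma\to2$, no constant below $2$ works in (c) for all exponents.

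\begin{remark}
The constants remain best possible if $\lambda$ must be positive and $\phi$ smooth and strictly increasing. In the tight instances, approximate $f$ from above by such functions to within $\varepsilon(1+t)$, and replace $L=0$ by $L=\varepsilon$. As $\varepsilon\to0$, the functions $R$ and $S$ converge uniformly, so $t^*$ and $S^*$ converge. Solvency is preserved, and $t_N$ is unchanged in the rows that use it.
\end{remark}

\begin{remark}\label{rem:nosub}
An ISP restricted to nonnegative fees chooses the traffic $\min\{t^*,t_N\}$. Neutrality differs from this only if $t_N>t^*$. So the exact factor by which neutrality can improve on such an ISP is $E_3$, the first term of $\rho_3$.
\end{remark}

\begin{remark}
The proof of (\ref{eq:ratios}), including Appendix~\ref{app:a}, uses only $Z\ge1$, $1<\E Z<\infty$ and (\ref{eq:tail}). So (\ref{eq:ratios}) gives the exact ratios for every such distribution with $\E[Z\mid Z\ge\xi]\ge\xi\,\E Z$ for all $\xi\ge1$, where $n=\E Z-1$ and $H(z)=\E\min\{Zz,1\}$. Finite mixtures of power laws with exponents above $2$ and a common minimum qualify, because conditioning on $Z\ge\xi$ shifts weight to the components with larger means.
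\end{remark}

The next proposition, proved in Appendix~\ref{app:c}, specializes (a) to fractional powers and marks the limits of Theorem~\ref{thm:main}. For $0<\theta<1$ put
$$M=\E Z^\theta=\frac{\gamma-1}{\gamma-1-\theta}>1 .$$

\begin{proposition}\label{prop:more}
Fix $\gamma,\beta>2$.
\begin{enumerate}
\item[(i)] If $\phi(r)=r^\theta$ and $d(0)=0$, then
$$\frac{S(\widehat t\,)}{S^*}\le\frac{(2-\theta)M^{2/(2-\theta)}}{2M-\theta}.$$
Equality holds for $d(r)=r$, $\lambda=0$ and large $a$.
\item[(ii)] For every $d$ with $d(0)>0$, no finite bound holds in (a) or (b).
\item[(iii)] If $d(r)=r$, $\phi(r)=\sqrt r$ and $\lambda>0$, then $S^*/S(t_N)\to\infty$ as $a\to\infty$.
\end{enumerate}
\end{proposition}

The simulations of \cite{DFP} use $\gamma=2.5$ and $\theta=1/2$. For these values, part (i) says that revenue maximization keeps more than $97\%$ of the optimal welfare, whatever $a$, $\lambda$ and $\beta$ may be.

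We now ask when neutrality is better than revenue maximization. Let $d(r)=r$ and $\phi(r)=r^\theta$, and vary the cost $A=a\bar Y$. Put $p=f'(1)=\theta(x_0\bar Y)^\theta$ and $\sigma=\ell/p$. Thus $\sigma$ compares the marginal advertising income with the marginal membership income at full traffic. Let $w_0$ be the unique solution in $(1,2)$ of
$$M(2-w)(w^\theta-1)=\theta(w-1),$$
and define
$$\Lambda=\frac{w_0^{2-\theta}}{2-w_0}>1,\quad A_0=\frac{\ell+p}2,\quad A_2=\ell\Big(\frac\sigma\Lambda\Big)^{\frac1{1-\theta}},\quad A_3=\ell\,\sigma^{\frac1{1-\theta}} .$$

\begin{theorem}\label{thm:trans}
Let $d(r)=r$, $\phi(r)=r^\theta$ with $0<\theta<1$, and $\lambda>0$. For $A\le\min\{\ell,A_0\}$, neutrality and revenue maximization have equal welfare. The set of costs $A$ at which neutrality has strictly higher welfare is
\begin{itemize}
\item empty, if $\sigma\le1$;
\item $(A_0,A_3)$, if $1<\sigma<\Lambda$;
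\item $(A_0,A_1)\cup(A_2,A_3)$ for some $A_1\in(A_0,\ell]$, if $\sigma\ge\Lambda$. Here $A_1<\ell<A_2$ if $\sigma>\Lambda$, and $A_1=A_2=\ell$ if $\sigma=\Lambda$.
\end{itemize}
At every $A>\min\{\ell,A_0\}$ outside the closure of this set, revenue maximization has strictly higher welfare. Moreover, neutrality is socially optimal if and only if either $A\le\min\{\ell,(\ell+Mp)/2\}$, or $\sigma>M$ and $A=\ell(\sigma/M)^{1/(1-\theta)}$.
\end{theorem}

The proof is in Appendix~\ref{app:b}. Theorem 5 of \cite{DFP} compares $S^*$ with $S(1)$, the welfare when all CPs take part. That benchmark is the outcome of a zero fee only when $A\le\ell$; at higher costs it makes every CP lose money. The distinction matters in the example of \cite{DFP}, where $\gamma=\beta=2.5$, $\lambda=0.1$ and $\theta=1/2$. There $\sigma\approx0.79$, so a zero fee never beats revenue maximization. Raising $\lambda$ to $0.3$ gives $\sigma\approx2.38>\Lambda\approx2.05$, and hence three transitions.

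\section{Conclusion and Further Work}
In the power-law market with fixed capacity, the consumer exponent determines the most that regulation can gain. A policy without subsidies gains a factor below two, for all the utilities and delay functions considered here. Larger gains are possible when $\gamma$ is close to $2$, but they require paying CPs. Three questions remain.
\begin{enumerate}
\item Condition (\ref{eq:tail}) makes the ISP serve all consumers. What are the ratios for lighter tails, where it may exclude some?
\item All CPs here value speed equally per unit of size. If they did not, separate channels could help. How much could neutrality gain then?
\item We have not treated investment in capacity or competition among ISPs, both raised in \cite{DFP}. How do they change the bounds?
\end{enumerate}

\appendix
\section*{Appendix}

\section{Proofs of Lemma \ref{lem:plain} and Theorem \ref{thm:rev}}\label{app:a}

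\begin{proof}[of Lemma \ref{lem:plain}]
The case $t=0$ is immediate, so let $t>0$. By (\ref{eq:traffic}), $C(0)=0$ and Jensen's inequality,
\begin{equation}\label{eq:jensen}
1\ge v\ge uv=\sum_iB_i\,C(t_i/B_i)+\Big(1-\sum_iB_i\Big)C(0)\ge C(t).
\end{equation}
Hence $t\le1$. Before fees, the CPs earn $\ell t-Av\le\Pi(t)$ in total. Their utilities are nonnegative, so they pay at most $\ell t-Av$.

The lowest participating consumer has nonnegative utility, so $c\le f(\xi t/u)$. Concavity, $f(0)\ge0$ and (\ref{eq:tail}) give
\begin{equation}\label{eq:cons}
\pi c\le\pi f(\xi t/u)\le f(\pi\xi t/u)\le f(t).
\end{equation}
So the revenue is at most $f(t)+\ell t-Av\le R(t)$.

For welfare, put $Z'=Z\mathbf 1_{Z\ge\xi}/u$, so that $\E Z'=\E Z$. The consumers' total utility before fees is at most $\E f(Z't)$. We have $Z'\ge Z$ when $Z\ge\xi$, and $Z'<Z$ otherwise. Since the right derivative $f'$ is nonincreasing,
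$$f(Z't)-f(Zt)\le tf'(Zt)(Z'-Z)\le tf'(\xi t)(Z'-Z).$$
Averaging gives $\E f(Z't)\le F(t)$. So the welfare is at most $F(t)+\ell t-Av\le S(t)$.

In $O(t)$ we have $\xi=\pi=u=1$, $v=C(t)$, $c=f(t)$ and $\bar Ybv=\Pi(t)$. Thus all three bounds are attained. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:rev}]
By Lemma~\ref{lem:plain} the maximum revenue is $R(t^*)$, and any outcome attaining it has traffic $t^*$. If $t^*=0$, its welfare lies between $R(0)$ and $S(0)=R(0)$. Let $t^*>0$. Since $A>0$, equality in the revenue bound forces $v=C(t^*)$. Then (\ref{eq:jensen}) gives $u=1$, and strict convexity of $C$ gives $t_i/B_i=t^*$ for all $i$. The welfare is therefore $S(t^*)$.

Under neutrality, a CP earns $\lambda\bar Xu/d(t)-a$ per unit of type, and $C(t)=uv$. Entry stops when this profit vanishes or $v=1$. So the traffic $t(u)$ is the largest $t$ with $C(t)\le u$ and $Ad(t)\le\ell u$, or zero if there is none. Thus $t(u)\le t(1)=t_N$. By (\ref{eq:cons}) the revenue is at most $f(t(u))\le f(t_N)$. Serving all consumers at $c=f(t_N)$ attains this, with welfare $S(t_N)$.

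No other optimal choice changes the welfare. For $t_N=0$ this follows as for $t^*=0$. If $t_N>0$ and $u<1$, then $t(u)<t_N$. Optimality would require $f(t(u))=f(t_N)$, so $f$ would be a positive constant on $[t(u),\infty)$. But then the revenue is at most $\pi f(t_N)<f(t_N)$. \qed
\end{proof}

\section{Proof of Theorem \ref{thm:trans}}\label{app:b}
Here $f(t)=pt^\theta/\theta$ and $F=Mf$, so $S=R+(M-1)f$. Write $s=t^*$ and $\Delta=S(t_N)-S(s)$. For $A\le A_0$ we have $s=1$. For $A\ge A_0$,
\begin{equation}\label{eq:focpow}
2As=\ell+ps^{\theta-1},
\end{equation}
and $s$ is continuous and strictly decreasing in $A$. If $A\le\min\{\ell,A_0\}$, then $s=t_N=1$ and $\Delta=0$.

Suppose that $\sigma\le1$, so that $\ell\le A_0$. For $A>\ell$ we have $t_N=\ell/A<1$ and $R'(t_N)=pt_N^{\theta-1}-\ell>0$. Hence $s>t_N$. Both $R$ and $f$ are larger at $s$ than at $t_N$, so $\Delta<0$.

Now suppose that $\sigma>1$, so that $A_0<\ell<A_3$. There are two ranges of costs.

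\smallskip\noindent{\em The range $A\ge\ell$.} Put $w=t_N/s=\ell/(As)$. Then $\ell s=wAs^2$, and (\ref{eq:focpow}) gives $ps^\theta=(2-w)As^2$. It follows that $0<w<2$ and
\begin{equation}\label{eq:Aw}
A=\ell\Big(\frac{\sigma(2-w)}{w^{2-\theta}}\Big)^{\frac1{1-\theta}} .
\end{equation}
Since $\Pi(t_N)=0$ and $\Pi(s)=(w-1)As^2$,
$$\Delta=As^2(w-1)\big(J(w)-1\big),\qquad\text{where }J(w)=M(2-w)\frac{w^\theta-1}{\theta(w-1)}$$
and $J(1)=M$. The chord slope $(w^\theta-1)/(w-1)$ is positive and strictly decreasing, so $J$ is strictly decreasing on $(0,2]$. As $J(1)>1$ and $J(2)=0$, the root $w_0$ exists and is unique. Thus $\Delta>0$ for $1<w<w_0$, and $\Delta<0$ for $w\notin[1,w_0]$.

The right side of (\ref{eq:Aw}) strictly decreases in $w$. It equals $A_3$ at $w=1$ and $A_2$ at $w=w_0$. So within this range, $\Delta$ is positive on $(A_2,A_3)$, zero at its ends, and negative elsewhere.

\smallskip\noindent{\em The range $A_0<A\le\ell$.} Now $t_N=1$ and $s<1$. Eliminating $A$ by (\ref{eq:focpow}),
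$$\frac{2s}{1-s^2}\,\Delta=\frac{Mp}\theta\cdot\frac{2s(1-s^\theta)}{1-s^2}-ps^{\theta-1}-\ell\,\frac{1-s}{1+s}.$$
With $s=e^{-\tau}$,
$$\frac{2s(1-s^\theta)}{1-s^2}=\frac{1-e^{-\theta\tau}}{\tau}\cdot\frac{\tau}{\sinh\tau}.$$
Both factors are positive and decrease in $\tau>0$. Hence $2s\Delta/(1-s^2)$ is strictly increasing in $s$, and it tends to $(M-1)p>0$ as $s\to1$. So $\Delta$ is positive just above $A_0$ and has at most one zero $A_1$ in this range, after which it is negative.

By the previous range, the sign of $\Delta$ at $A=\ell$ is that of $\ell-A_2$, which is that of $\Lambda-\sigma$. So there is no zero if $\sigma<\Lambda$, while $A_1=\ell$ if $\sigma=\Lambda$ and $A_1<\ell$ if $\sigma>\Lambda$. Joining the two ranges gives the stated sets.

\smallskip\noindent{\em Optimality of neutrality.} Let $\sigma>0$ be arbitrary. If $A\le\ell$, then $t_N=1$, which is optimal exactly when $S'(1)=Mp+\ell-2A\ge0$. If $A>\ell$, then $t_N=\ell/A$ is interior, and it is optimal exactly when $S'(t_N)=Mp(\ell/A)^{\theta-1}-\ell=0$. This means $A=\ell(\sigma/M)^{1/(1-\theta)}$, which exceeds $\ell$ exactly when $\sigma>M$. \qed

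\section{Proof of Proposition \ref{prop:more}}\label{app:c}
(i) Here $s=t^*>0$. Since $S=R+(M-1)f$, we have $S(t)\le S^*$ for $t\le s$. So assume $s<1$. Then $G=\theta f(s)$, $P=K-G$, and $G\le2K$ by Lemma~\ref{lem:move}(iii). By (\ref{eq:tand}),
$$S(zs)\le\frac G2\Big(\frac{2M}\theta z^\theta-z^2\Big)+\Big(K-\frac G2\Big)(2z-z^2),$$
with equality at $z=1$. Both terms are nonnegative at $z=1$, and the second is largest there. The first is largest at $z=M^{1/(2-\theta)}$, where it exceeds its value at $z=1$ by the stated factor. This proves the bound. If $d(r)=r$ and $\lambda=0$, then $G=2K$ and the display is an equality for all $z$. For large $a$ we have $M^{1/(2-\theta)}s\le1$, so the bound is attained.

\smallskip\noindent
(ii) Let $0<s<1$ and $t=\sqrt s$. Take $\lambda=0$, $A=1$ and $f(r)=\kappa+C'(s)r$, where $\kappa=t(d(t)-d(0))$. Convexity and $d(1)=1$ give $0\le\kappa\le s$. We have $t^*=s$ and $S^*\le s+(n+1)C'(1)s$. On the other hand, $R(t)=(C'(s)-d(0))t\ge0$, so $O(t)$ is solvent. Its welfare is $R(t)+nC'(s)t\ge n\,d(0)\sqrt s$. The ratio is unbounded as $s\to0$.

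\smallskip\noindent
(iii) Here $f(t)=2p\sqrt t$. For $A\ge\ell$ we have $S(t_N)=2Mp\sqrt{\ell/A}$. For $A\ge p$, the choice $t=(p/A)^{2/3}$ gives $S^*\ge R(t)\ge p^{4/3}A^{-1/3}$. So the ratio grows at least like $A^{1/6}$. \qed

\end{document}
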